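# Request Aggregation in NDN Trees Nearly Minimizes Delay-Weighted Load for the Latency It Provides

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pending interest table (PIT) of a Named Data Networking (NDN) router merges requests for a content whose download is under way. Existing models estimate how much traffic this saves. We determine how far it is from the best possible. The setting is a routing tree of height $h$ with constant link delays and no losses, and load is the number of transmissions weighted by link delay. The benchmark is a clairvoyant scheme that sends content down the same tree and serves each request no later than NDN does. It receives NDN's cache hits for free and may store further copies at unit cost per unit time. For every request sequence and all cache policies, the NDN load is within a factor $O(\log h)$ of the benchmark cost. With empty or static caches the factor is $O(\log h/\log\log h)$. Both orders are tight, and no equally fast protocol without storage improves the second. With empty or static caches and Poisson requests, the long-run factor is at most 74 on every tree, and an explicit formula gives the network-wide PIT hit rate within a factor $4e$.

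## I. Introduction

An NDN router [1] answers an Interest from its content store (CS) when it can. Otherwise it consults its PIT, and forwards the Interest only if no download of that content is pending. The returning Data packet then satisfies all the recorded Interests. This rule, known as collapsed forwarding, builds multicast trees without any group management or knowledge of demand.

Ahmadi, Roberts, Leonardi and Movaghar [2] evaluated the rule in one router whose download delay is a given random variable. They found that the PIT behaves as an additional cache, but saves little unless the request rate per content is high. Their findings raise two questions. Could a better aggregation mechanism carry the same demand with much less traffic, without slowing users down? And how much cache memory is the PIT worth?

For one router with a constant delay and no CS, the first question is trivial: the forwarded requests wait during disjoint intervals, so each needs its own download. In a network, the download delay is itself an outcome of aggregation. An Interest may join a download that is about to finish, and each Data packet erases entries that later Interests could have joined. Requests that all wait at the same instant may therefore cause many separate transmissions on one link.

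We bound this waste on every routing tree with constant link delays and no losses. Load is weighted by link delay, and the comparison is with any scheme that knows all requests in advance, multicasts and stores copies along the tree, and delivers no request later than NDN. A stored packet is charged at the same rate as a packet in flight. With $h$ the maximum hop count, we prove the following.

- For arbitrary requests and arbitrary CS policies, including LRU and 2-LRU, the NDN load is within $O(\log h)$ of the cost of any such scheme that is given the same CS hits. With empty or static CSs the factor is $O(\log h/\log\log h)$. Neither bound depends on the number of routers or the values of the delays (Theorem 1).
- For Poisson requests and empty or static CSs, the long-run factor is an absolute constant (Theorem 2).
- Both worst-case orders are exact. The second lower bound applies to every protocol that stores no Data and is as fast as collapsed forwarding (Theorem 3).
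- Under the assumptions of Theorem 2, an explicit formula gives the PIT hit rate of the whole network within a factor $4e$ (Theorem 4).

Thus, up to these factors, an equally fast scheme can improve on the PIT only by using extra memory comparable to the bandwidth-delay product of the traffic.

Sec. II discusses earlier work and Sec. III defines the model. The upper bounds are proved in Sec. IV. Sec. V contains the lower bounds, the hit rate formula and their interpretation.

## II. Related Work

Dehghan et al. [3], Dai et al. [4] and Ahmadi et al. [2] analyze a single CS-PIT system using the characteristic time approximation. Dabirmoghaddam et al. [5] treat regular trees by a fixed-point iteration that regards the input of each router as Poisson. Work on delayed hits [6] bounds the latency of a single cache. We know of no earlier guarantee comparing a network of PITs with an optimal scheme.

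In online multi-level aggregation [7], a central scheduler sees requests immediately and serves them by buying rooted subtrees. Ratios of $O(h)$ are known for deadlines [8] and for delay costs [9], and constant ratios are known for Poisson arrivals [10], [11]. Those results concern purpose-built schedulers with externally given deadlines or penalties. We study a fixed distributed protocol in which information travels at link speed and the deadlines are its own completion times.

Our space-time benchmark extends that of the directed content delivery problem, for which Kantor and Kutten [12] found the optimal online ratio $\Theta(\log n/\log\log n)$ on a line of $n$ nodes. Their algorithm stores copies and serves requests instantly. Charging a request to the part of the offline solution that leads to it is standard, and is used there too. The closest result in spirit is the analysis of the arrow queuing protocol by Kuhn and Wattenhofer [13]. We also borrow the long-path decomposition of trees (see [14]) and a demand radius like that of Mettu and Plaxton [15].

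## III. System Assumptions

### A. Network and Clocks

We consider one content, consisting of one Data packet. Results for a catalogue follow by summation, each content having its own tree.

Routes form a finite tree rooted at the *origin*, which always holds the content. The link from node $p$ to its parent has constant round-trip delay $\ell_p>0$. We regard it as a segment of that length and write $d$ for the resulting distance.

A point $z$ is *above* $z'$, and $z'$ is *below* $z$, if $z$ lies on the path from $z'$ to the origin, equality being allowed. The lowest point above both $v$ and $w$ is $v\wedge w$. The distance from $z$ to the origin is $|z|$. Every path to the origin has at most $h$ links and length at most $\Delta$.

We set back the clock of each node by the downstream delay from the origin to that node. On these clocks, **Data moves instantaneously and Interests move at unit speed**. Waiting times are unchanged.

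### B. CS-PIT Interplay

A request $r$ is an Interest presented at a non-root node $v_r$ at time $t_r$. A node that holds the content answers an Interest at once. Otherwise, if it has a PIT entry, it records the Interest there, which is a *PIT hit*. Otherwise it creates an entry and forwards the Interest to its parent. Data from the parent removes the entry and is passed to all recorded requesters. Packets are not lost, entries do not expire, and simultaneous events are processed in a fixed order.

CS contents may evolve arbitrarily, and in particular may depend on requests for other contents. The CSs are *static* if the set of nodes holding the content never changes. Each holder is then the origin of a separate subtree, and all our quantities split over these subtrees. In proofs for static CSs we therefore assume that only the origin holds the content.

Let $c_r$ be the time at which $r$ is satisfied, and $o_r$ the node whose copy supplies the Data. Let $a_r$ be the distance that the Interest of $r$ travels before being answered or recorded. The *trail* of $r$ is the set of points above $v_r$ at distance less than $a_r$ from it. For $z$ above $v_r$, put
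$$e_r(z)=t_r+d(v_r,z).$$
If $z$ is on the trail, we call $(e_r(z),c_r)$ the *holding interval* of $r$ at $z$.

### C. Load and Benchmark

Let $N_p$ be the number of Data packets sent to $p$ by its parent. Each answers exactly one forwarded Interest, so the *load* is
$$A=\sum_p \ell_pN_p=\sum_r a_r. \tag{1}$$
This is the total time that packets spend in flight. With equal link delays, it is proportional to the total number of transmissions.

A *plan* is a finite rooted forest $\Gamma$ whose vertices are labelled by pairs (node, time). Its edges are of two kinds:

- a *transmission* from $(\text{parent of }p,\,u)$ to $(p,u)$, of length $\ell_p$;
- *storage* from $(p,u)$ to $(p,u')$ with $u'>u$, of length $u'-u$.

Each request $r$ must be assigned a vertex $(v_r,x_r)$ with $t_r\le x_r\le c_r$, in a component whose root is located above $o_r$. Roots are free, so the plan inherits the CS hits of the actual system. We write $\gamma_r$ for the path from the root to this vertex. Its length is at least $a_r$.

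Let $|\Gamma|$ be the total length of the plan and $A^*=\inf_\Gamma|\Gamma|$. Plans may use full knowledge of the future to prefetch, multicast and cache. Collapsed forwarding is itself a plan, so $A^*\le A$. Any initially empty network of on-path caches, operated under the zero download delay idealization, is also a plan, with $x_r=t_r$.

### D. Request Process

Theorem 1 allows any finite set of requests. In the *Poisson model*, requests arrive during $[0,H]$ as independent Poisson processes, of rate $\lambda_v$ at node $v$, and $\lambda=\sum_v\lambda_v$.

We use the Mecke formula [16, Ch. 4]. For a Poisson process $\omega$ with intensity $\mu$ and measurable $f\ge0$,
$$\mathbb E\sum_{r\in\omega}f(r,\omega\setminus\{r\})=\int\mathbb E f(r,\omega)\,\mu(dr).$$
The same identity holds for sums over ordered pairs of distinct points, with $\mu\otimes\mu$ on the right.

### E. Basic Properties

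**Lemma 1.**

(a) We have $c_r\ge t_r+a_r$. Holding intervals of different requests at the same point are nonempty and disjoint. In particular, requests with equal completion times have disjoint trails.

If only the origin holds the content, the following also hold.

(b) During a holding interval at $z$, no Data passes any point below $z$.

(c) Every non-root node $p$ above $v_r$ has an entry that is created by time $e_r(p)$ and removed at $c_r$. Hence $c_r\le t_r+|v_r|$.

(d) If $c_r<e_{r'}(v_r\wedge v_{r'})$, deleting $r'$ changes neither $a_r$ nor $c_r$.

*Proof.* The entries created by $r$ are all removed at time $c_r$, by Data that leaves the upper end of its trail no earlier than $t_r+a_r$. A node has only one entry at a time. This gives (a), where for a point inside a link we use the entry at the lower end of the link. Data passes that point only when this entry is removed. Since all Data comes from the origin, (b) follows.

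For (c), argue upward from $v_r$, where the claim is clear. If $p$ has such an entry, the Interest sent on its creation reaches the parent $p'$ by time $e_r(p')$. If $p'$ is the origin, the Interest is answered at once. Otherwise it is recorded in an entry of $p'$, new or existing, whose removal causes the removal at $p$.

For (d), let $p_0=v_{r'},p_1,\dots,p_k=v_r\wedge v_{r'}$ be the successive nodes above $v_{r'}$. The runs with and without $r'$ agree everywhere before time $e_{r'}(p_0)$. Suppose they agree at $p_i$ before $e_{r'}(p_i)$. Then the Interests reaching $p_{i+1}$ from $p_i$ agree before $e_{r'}(p_{i+1})$. Until that time the runs therefore agree at all nodes not below $p_i$. By induction, they agree at all nodes above $v_r$ before $e_{r'}(p_k)$. ∎

## IV. Performance of Collapsed Forwarding

### A. Arbitrary Requests

**Theorem 1.** Consider any tree of height at most $h$, any constant link delays and any finite set of requests.

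(i) For arbitrary CS policies,
$$A\le\big(44+8\log_3(8h)\big)\,A^*.$$

(ii) For static CSs and every $b\ge8$,
$$A\le\Big(3b+12+22\Big\lceil\frac{\ln(8h)}{\ln(b/2)}\Big\rceil\Big)A^*.$$
Taking $b=\max(8,\sqrt{\ln h})$ gives a factor $O(\log h/\log\log h)$.

Fix a plan $\Gamma$. For a point $g=(z,u)$ of $\gamma_r$, the remaining length of $\gamma_r$ is
$$s_r(g)=d(v_r,z)+x_r-u.$$
Say that $r$ is *near* $g$ if $a_r>0$, $g\in\gamma_r$ and $s_r(g)\le a_r/4$. In that case $z$ is on the trail of $r$. The next lemma restricts how requests can share one point of a plan.

**Lemma 2.** If $r$ is near $g=(z,u)$, then
$$u\le c_r,\qquad e_r(z)\le u+s_r(g),\qquad c_r-e_r(z)\ge\tfrac34a_r. \tag{2}$$
Number any $n$ requests near $g$ in the order of their holding intervals at $z$, and write $s_i$ for $s_i(g)$. For $i\ge2$,
$$c_{i-1}\le u+\tfrac14a_i,\qquad c_i\ge u+\tfrac34a_i. \tag{3}$$
Moreover, $a_{i+1}\ge3a_i$ for $2\le i<n$, and $\sum_i s_i\le3\max_i s_i$.

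*Proof.* The inequalities (2) follow from $u\le x_r\le c_r$, $t_r\le x_r$ and $c_r\ge t_r+a_r$. For $i\ge2$ we have $u\le c_{i-1}\le e_i(z)\le u+s_i$, which gives (3). Applying both parts of (3) to $c_i$ gives $a_{i+1}\ge3a_i$. Finally, the holding intervals with $1<i<n$ are disjoint, lie in $[u,u+s_n]$, and have lengths at least $3s_i$. Hence $\sum_i s_i\le s_1+\frac43s_n$. ∎

*Proof of Theorem 1.* Fix $b\ge8$ and ignore requests with $a_r=0$.

**Step 1: reduction to one path of the plan.** Partition the edges of $\Gamma$ into paths as follows. From each root take a longest descending path, remove it, and repeat in every branch left hanging from it. A descending path that begins with the first edge of a path $Q$ of this partition is no longer than $Q$.

Let $Q_r$ be the path of the partition that contains the portion of $\gamma_r$ just after the point where $s_r=a_r/4$. The path $\gamma_r$ follows $Q_r$ to an *exit vertex*, where it ends or branches off. Let $\sigma_r<a_r/4$ be its remaining length there.

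If $\sigma_r>0$, then $\gamma_r$ enters another path $Q'$ at its first vertex, and $\sigma_r\le|Q'|$. All requests that enter a given $Q'$ in this way are near that vertex. By Lemma 2, their values of $\sigma_r$ sum to at most $3|Q'|$. Therefore
$$\sum_{r:\ \sigma_r>a_r/b}a_r\le3b\,|\Gamma|. \tag{4}$$

Call each remaining request a *guest* of $Q_r$. Fix a path $Q$ of length $L$, and parametrize it by arc length as $(z(\theta),u(\theta))$, $0\le\theta\le L$. Let a guest $r$ exit at $\theta_r$. Since $\sigma_r\le a_r/8$, the interval
$$J_r=[\theta_r-a_r/8,\ \theta_r]$$
lies in $[0,L]$, and $r$ is near each of its points. In particular, $a_r\le8L$. By the *load* of a set of guests we mean the sum of their $a_r$.

**Step 2: guests with $a_r\le L/h$.** Their exit vertices are at non-root nodes, and $Q$ visits at most $h$ such nodes. Suppose $Q$ stays at node $p$ during $[u^-,u^+]$. The guests exiting at $p$ have disjoint holding intervals there. By (2), all but the first and last of these intervals lie in $[u^-,\,u^++L/(8h)]$. The load of these guests is thus at most
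$$\frac{2L}h+\frac43\Big(u^+-u^-+\frac L{8h}\Big).$$
Summing over $p$ gives at most $4L$.

**Step 3: proof of (i).** The other guests have $L/h<a_r\le8L$. By the geometric growth in Lemma 2, each $\theta$ belongs to at most $2+\log_3(8h)$ of their intervals $J_r$. Their load is therefore at most $8L(2+\log_3(8h))$. Add Step 2, sum over $Q$, and use (4) with $b=8$. This proves (i).

**Step 4: ordering the completion times.** Assume now that only the origin holds the content, and continue with the guests having $a_r>L/h$.

Suppose a guest $r$ comes after another guest in the order of Lemma 2, at a point $\theta$ common to their intervals. Then (3) gives
$$c_r\ge u(\theta)+\tfrac34a_r\ge u(\theta_r)+\tfrac58a_r.$$
Hence the guests that violate
$$c_r\ge u(\theta_r)+\tfrac12a_r \tag{5}$$
have pairwise disjoint intervals $J_r$, and load at most $8L$.

Divide the guests satisfying (5) into $\lceil\ln(8h)/\ln(b/2)\rceil$ classes, so that within a class the values of $a_r$ differ by factors less than $b/2$. For $r,r'$ in one class we claim that
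$$\theta_r\le\theta_{r'}\quad\Longrightarrow\quad c_r\le c_{r'}. \tag{6}$$
Indeed, by (5) and (2),
$$c_{r'}\ge u(\theta_{r'})+\tfrac12a_{r'}>u(\theta_r)+a_r/b\ge u(\theta_r)+\sigma_r\ge e_r(z(\theta_r)).$$
The node $v_{r'}$ is below $z(\theta_r)$, so Lemma 1(b) forces $c_{r'}\ge c_r$.

**Step 5: each class has load at most $22L$.** Call a member $r$ of the class *preceded* if there are another member $r^-$ and a point $\theta\in J_r\cap J_{r^-}$ at which $r^-$ comes before $r$. Members that are not preceded have disjoint intervals $J_r$, and load at most $8L$.

For each preceded $r$, fix such $r^-$ and $\theta$, and define the time interval
$$I_r=\big(u(\theta)+\tfrac14a_r,\ u(\theta)+\tfrac34a_r\big).$$
By (3), it begins no earlier than $c_{r^-}$ and ends no later than $c_r$. We show that these intervals are disjoint.

First, no member $r'$ of the class completes in $(u(\theta)+a_r/4,\ c_r)$. If $\theta_{r'}\le\theta$, then $\theta_{r'}\le\theta_{r^-}$, and (6) gives $c_{r'}\le c_{r^-}$. If $\theta_{r'}>\theta$, then $v_{r'}$ is below $z(\theta)$, and the assertion follows from Lemma 1(b) and (2). Consequently, preceded members with different completion times have disjoint intervals $I_r$.

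Second, distinct preceded members $r,r'$ cannot have equal completion times. Suppose they do, and label them so that their chosen points satisfy $\theta\le\theta'$. Let $r''$ be the chosen predecessor of $r'$. Since $c_{r''}<c_r$, (6) implies $\theta_{r''}<\theta_r$. Thus
$$\theta\le\theta'\le\theta_{r''}<\theta_r,$$
so $\theta'\in J_r\cap J_{r'}$. Both trails then contain $z(\theta')$, contrary to Lemma 1(a).

The intervals $I_r$ have lengths $a_r/2$ and lie in $[u(0),u(L)+6L]$, whose length is at most $7L$. The preceded members therefore have load at most $14L$, which completes this step.

Adding Steps 2, 4 and 5, summing over $Q$ and using (4) proves (ii). ∎

### B. Poisson Requests

**Theorem 2.** For static CSs and Poisson requests on $[0,H]$, on any tree and with any rates,
$$\mathbb EA\le74\,\mathbb EA^*+\lambda\Delta^2.$$

The additive term does not depend on $H$. For the proof, assume $\lambda>0$ and define
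$$\Lambda(v,s)=\sum_{w:\,d(v,w)\le s}\lambda_w,\qquad \rho_v=\sup\{s:\ s\Lambda(v,s)\le1\}.$$
Then
$$\rho_v\Lambda(v,s)\le1\ \text{ for }s<\rho_v,\qquad s\Lambda(v,s)>1\ \text{ for }s>\rho_v. \tag{7}$$
Since $\Lambda(w,s)\le\Lambda(v,s+d(v,w))$, we also have $|\rho_v-\rho_w|\le d(v,w)$.

We treat short and long distances separately. Below the scale $\rho_v$, requests are too sparse for a plan to share much work between them. Above that scale, another request is likely to appear while the Interest is travelling, and the plan must pay to serve it.

**Lemma 3.** Let $\hat a_r=\min(a_r,\rho_{v_r})$. Then $\mathbb E\sum_r\hat a_r\le8\,\mathbb EA^*$.

*Proof.* Write $\rho=\rho_{v_r}$. Say that $r'\ne r$ *follows* $r$ if
$$d(v_r,v_{r'})\le\tfrac23\rho\qquad\text{and}\qquad c_r<e_{r'}(v_r\wedge v_{r'})\le c_r+\tfrac12\rho.$$
For given $r$ and $c_r$, these conditions define a set of possible requests whose intensity is at most $1/2$, by (7). If $r'$ follows $r$, then deleting $r'$ leaves $\hat a_r$ and $c_r$ unchanged, by Lemma 1(d). The Mecke formula, applied to $r'$, therefore gives
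$$\mathbb E\sum_r\hat a_r\,\#\{r':r'\text{ follows }r\}\le\tfrac12\,\mathbb E\sum_r\hat a_r. \tag{8}$$

Take any plan. For each $r$ with $a_r>0$, consider the final portion of $\gamma_r$ of length $\hat a_r/4$. Suppose the portions of $r$ and $r'$ share a point $(z,u)$, with $r$ holding $z$ first. We show that, almost surely, $r'$ follows $r$.

Put $\rho'=\rho_{v_{r'}}$. We have $d(v_r,v_{r'})\le(\rho+\rho')/4$ and $\rho'\le\rho+d(v_r,v_{r'})$. Hence $\rho'\le5\rho/3$ and $d(v_r,v_{r'})\le2\rho/3$. The node $q=v_r\wedge v_{r'}$ is on both trails, and $c_r<c_{r'}$. By Lemma 1(a) and (2),
$$c_r\le e_{r'}(q)\le e_{r'}(z)\le u+\rho'/4\le c_r+\rho/2.$$

The first inequality is almost surely strict. Indeed, $c_r=t_{r''}+|v_{r''}|$ for a request $r''$ whose Interest reached the origin, whereas $e_{r'}(q)=t_{r'}+|v_{r'}|-|q|$ with $|q|>0$. Equality is impossible if $r''=r'$ and has probability zero otherwise.

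So the portions belonging to requests without followers are disjoint, and their values of $\hat a_r$ sum to at most $4A^*$. By (8), these requests account for at least half of $\mathbb E\sum_r\hat a_r$. ∎

A request $\tilde r$ is a *witness for $r$ at scale* $\alpha\in(0,a_r]$ if
$$d(v_{\tilde r},v_r)\le\tfrac18\alpha,\qquad t_r+\tfrac12\alpha\le t_{\tilde r}\le t_r+\tfrac34\alpha. \tag{9}$$
Let $\alpha_r$ be the largest scale at which $r$ has a witness, or zero if there is none.

**Lemma 4.** If only the origin holds the content, then $\sum_r\alpha_r\le8A^*$ for every finite set of requests.

*Proof.* Fix a plan $\Gamma$. For each $r$ with $\alpha_r>0$, choose a witness $\tilde r$ at scale $\alpha_r$.

We first show that $c_{\tilde r}=c_r$. The node $p=v_r\wedge v_{\tilde r}$ is on the trail of $r$, and $e_r(p)<t_{\tilde r}$. Lemma 1(b) gives $c_{\tilde r}\ge c_r$. By Lemma 1(c), the entry of $p$ that ends at $c_{\tilde r}$ exists by time $t_r+7\alpha_r/8<c_r$. It must then be the entry created by $r$.

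For a time $c$, let $Z_c$ consist of the pairs $(z,u)$, with $z$ not the origin, such that $c$ is the first time at or after $u$ when NDN Data passes $z$. These sets are disjoint. It is enough to bound $\sum_{r:\,c_r=c}\alpha_r$ by eight times the length of $\Gamma$ inside $Z_c$.

Consider $r$ with $c_r=c$ and $\alpha_r>0$. Let $q_r$ be the point of its trail at distance $\alpha_r/4$ from $v_r$. It lies above $v_{\tilde r}$, at distance at most $3\alpha_r/8$. By Lemma 1(b),
$$(z,u)\in\gamma_{\tilde r},\quad z\text{ below }q_r,\quad u>t_r+\alpha_r/4\quad\Longrightarrow\quad(z,u)\in Z_c. \tag{10}$$
Let $\pi_r$ be the longest final portion of $\gamma_{\tilde r}$ that lies in $Z_c$, except possibly for its first point. There are two cases.

*Case 1: $\pi_r$ starts above $q_r$.* It then includes transmission along the part of the trail of $r$ between distances $\alpha_r/8$ and $\alpha_r/4$ from $v_r$. Trails with completion time $c$ are disjoint. The sum of $\alpha_r$ over this case is thus at most eight times the transmission length of $\Gamma$ in $Z_c$.

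*Case 2: $\pi_r$ starts strictly below $q_r$.* By (10) and maximality, it starts no later than $t_r+\alpha_r/4$. It ends no earlier than $t_r+\alpha_r/2$, so it contains storage of length at least $\alpha_r/4$.

Group these requests by the starting point of $\pi_r$ in $\Gamma$. Since $\Gamma$ is a forest and the portions are maximal, portions in different groups are disjoint. Consider a group whose starting point has location $z_0$. The trail of each member continues above $q_r$ for a length at least $3\alpha_r/4$. These segments are disjoint and lie on the path from $z_0$ to the origin. Let $r^*$ be the member with the highest $q_r$. All the other segments fit between $z_0$ and $q_{r^*}$, so
$$\sum_{r\ne r^*}\tfrac34\alpha_r\le d(z_0,q_{r^*})\le\tfrac38\alpha_{r^*}.$$
The sum of $\alpha_r$ over the group is at most $3\alpha_{r^*}/2$, and hence at most six times the storage in $\pi_{r^*}$. Adding the two cases proves the lemma. ∎

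*Proof of Theorem 2.* Add a request $r=(v,t)$ with $t\le H-\Delta$ to the Poisson process, and let $8\rho_v<\alpha\le|v|$. By (7), the region (9) has intensity $\Lambda(v,\alpha/8)\,\alpha/4>2$.

The event $\{a_r\ge\alpha\}$ does not depend on the requests in this region. To see this, compare the runs with and without them. They agree before time $t+\alpha/2$. If the Interest of $r$ has stopped before then, the event fails in both. Otherwise, let $p$ be the highest node above $v$ within distance $\alpha/8$. Every request in the region is issued below $p$, after $r$ has created an entry there. The node $p$ forwards nothing more until $r$ is satisfied, so the Interest of $r$ travels the same distance in both runs.

It follows that $r$ has a witness at scale $\alpha$ with probability at least $(1-e^{-2})\,\mathbb P(a_r\ge\alpha)$. The set of scales with a witness has measure at most $\alpha_r$. Integrating over $\alpha$ gives
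$$\mathbb E\alpha_r\ge(1-e^{-2})\,\mathbb E(a_r-8\rho_v)^+.$$

Now use $a_r\le8\hat a_r+(a_r-8\rho_{v_r})^+$, the Mecke formula, and Lemmas 3 and 4. Requests issued after $H-\Delta$ contribute at most $\lambda\Delta^2$ in expectation. Hence
$$\mathbb EA\le\Big(64+\frac8{1-e^{-2}}\Big)\mathbb EA^*+\lambda\Delta^2\le74\,\mathbb EA^*+\lambda\Delta^2.\qquad∎$$

## V. Performance Limits and Insights

### A. Tightness

Call a protocol *causal* if information about a request travels upstream no faster than an Interest. Such a protocol may be randomized, may know the distribution of the requests, and may push Data speculatively.

**Theorem 3.** Let $m\ge2$ be an integer.

(i) There is a line of height $2^m$, with CS copies that expire at fixed times, and a set of requests for which $A\ge\frac{m-1}4A^*$.

(ii) There is a tree of height $(2m)^m+2$ with empty CSs, and a random set of requests, with the following property. Every causal protocol that stores no Data, and serves each request no later than collapsed forwarding does, has expected load at least $\frac m3\,\mathbb EA^*$.

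In (ii), $m\sim\ln h/\ln\ln h$, and collapsed forwarding is one of the protocols covered. Both orders in Theorem 1 are therefore exact.

*Proof.* (i) Number the nodes of a line with unit links from $0$ to $n=2^m$, the origin being $n$. Let $2^{\nu(z)}$ be the largest power of two dividing $z$. A node $0<z<n$ with $\nu(z)\ge2$ holds the content until time $2^{\nu(z)-1}$ and never afterwards. The other routers never hold it.

For each $1\le j<m$ and each odd $i<2^{m-j}$, associate with the interval $[i2^j,(i+1)2^j]$ a request at node $i2^j+1$ at time 0. We check that its Interest travels exactly $2^j-1$.

It reaches an interior node $z$ with $\nu(z)\ge2$ no earlier than $2^{\nu(z)}-1$, when that copy has expired. It reaches the upper endpoint at time $2^j-1$, when the copy there is still present. Nor does it meet a PIT entry. Two of our intervals are nested or have disjoint interiors. If one of length $2^{j'}$ lies inside a longer one, the Interest of the longer interval reaches its trail no earlier than time $2^{j'}$. The shorter request was completed at $2^{j'}-1$.

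Each $j$ thus contributes $(n/2^{j+1})(2^j-1)\ge n/4$ to $A$. One packet sent down the line at time 0 serves every request, so $A^*\le n$.

(ii) Let $M=2m$ and $n=M^m$. Take a line of nodes $0,\dots,n$ with unit links, and join node 0 to the origin by a unit link. For each *stage* $k=1,\dots,m$, put $y_k=2M^{k-1}$. Attach a leaf, by a link of length $y_k$, to each of the nodes $M^k,2M^k,\dots,n$. At node $n$, attach $n$ such leaves instead of one.

At time 0, every leaf not attached to $n$ issues a request. For each stage, so does one of the $n$ leaves at node $n$, chosen uniformly and independently. A single multicast at time 0 gives
$$A^*\le n+1+\sum_{k=1}^m\frac n{M^k}\,y_k=2n+1\le3n.$$

Under collapsed forwarding, the stage $k$ Interests reach the line at time $y_k$. The uppermost one continues to the origin, and each of the others joins the entry $M^k$ links above its point of arrival. All are satisfied at $T_k=y_k+M^k+1$. Since $T_k<2M^k$, this happens before the next stage reaches the line.

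Now consider any protocol as in the statement. Let $Y_k$ be the number of stage $k$ leaves at node $n$ to which it sends Data before time $y_k$. By causality, the set of these leaves is independent of the chosen one. With probability $1-\mathbb EY_k/n$, the chosen leaf is not in this set and must receive Data during $[y_k,T_k]$. As Data is never stored, it crosses the entire line at that instant. The expected load attributable to stage $k$ is therefore at least
$$y_k\,\mathbb EY_k+n(1-\mathbb EY_k/n)\ge n.$$
Different stages involve different leaves and disjoint time windows on the line, so the total is at least $mn$. ∎

### B. Impact of Traffic Intensity

A single router with Poisson rate $\lambda$, delay $D$ and no CS has PIT hit probability $\lambda D/(1+\lambda D)$; see [2], [3]. In a network, the role of $\lambda D$ is played at node $v$ by
$$X_v=\sum_w\lambda_w\,|v\wedge w|.$$
This is the sum, over the links from $v$ to the origin, of the link delay times the total demand below the link. For static CSs, the following applies in each holder's subtree.

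**Theorem 4.** Suppose requests are Poisson on $[0,H]$ and only the origin holds the content. Put $\Phi=\sum_v\lambda_v\min(1,X_v)$. The total number $P$ of PIT hits satisfies
$$\frac{H-2\Delta}{4e}\,\Phi\le\mathbb EP\le H\Phi.$$

*Proof.* Put $\tau_r=t_r+|v_r|$. If $r$ hits an entry created by $r'$ at $p$, then $e_{r'}(p)\le e_r(p)\le c_{r'}\le\tau_{r'}$, by Lemma 1(c). Hence
$$0\le\tau_r-\tau_{r'}\le|p|\le|v_r\wedge v_{r'}|.$$
For a request at $v$, the expected number of such $r'$ is at most $X_v$. This gives the upper bound.

For the lower bound, define $X_z=\sum_w\lambda_w|z\wedge w|$ at every point $z$. This function is continuous and nondecreasing away from the origin. Let $z_v$ be the first point on the path from the origin to $v$ where it equals 1, or $v$ if there is none. Put
$$\delta(v,w)=\min(|v\wedge w|,|z_v|).$$
This is symmetric: if $X_{v\wedge w}\ge1$ then $z_v=z_w$, and otherwise both points are below $v\wedge w$. Also $\sum_w\lambda_w\delta(v,w)=\min(1,X_v)$.

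Join two requests by an edge if $|\tau_r-\tau_{r'}|<\delta(v_r,v_{r'})/4$. Their Interests cannot both reach the origin, because their holding intervals at $v_r\wedge v_{r'}$ would overlap. So every edge contains a PIT hit.

Count each edge at its endpoint with smaller $\tau$, keeping only endpoints issued in $[\Delta,H-\Delta]$. For $H\ge2\Delta$, the expected number of these edges is $(H-2\Delta)\Phi/4$. The possible neighbors of any request have intensity at most $1/2$. By the Mecke formula for pairs, a proportion at least $e^{-1}$ of this expectation comes from isolated edges. Isolated edges contain distinct PIT hits. ∎

### C. Discussion

**The PIT as a cache.** Sum over the catalogue and let $B=A/H$. By (1), $B$ is the mean number of packets in flight, that is, the bandwidth-delay product of the traffic. Suppose a plan has load $B'$ per unit time and stores $C$ packets on average. Then
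$$B\le\kappa\,(B'+C),$$
where $\kappa$ is the factor of Theorem 1. Under Theorem 2, the same holds for long-run expectations with $\kappa=74$. To reduce the load below $B/(2\kappa)$ without delaying anyone, a scheme thus needs at least $B/(2\kappa)$ packets of additional memory, even if it knows the future. This makes precise, for a network, the view of the PIT as a supplementary cache in [2]. In general the order of this memory requirement cannot be raised: a single router with $\lambda D\gg1$ has $B\approx1$, and one stored packet removes all its long-run load.

Against a static placement the constant is one. Let $S$ be any set of routers, and let $d_S(v)$ be the distance from $v$ to the nearest node above it that is in $S$ or is the origin. An Interest that has passed $p\in S$ holds the entry of $p$, so only one such Interest travels at a time. For any requests in $[0,H]$,
$$A\le\sum_r d_S(v_r)+|S|\,(H+\Delta).$$
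For example, take a line of $n$ routers with unit links, each with request rate $\lambda_0\le1$. Spacing $S$ at distance $\lceil\lambda_0^{-1/2}\rceil$ shows that the long-run load is at most $2n\sqrt{\lambda_0}$ with no CS at all. Without aggregation it is $\lambda_0n(n+1)/2$.

**Scope.** The guarantees concern total delay-weighted load and do not hold link by link. Consider a hub at distance 1 from the origin, with leaves at distances $2,4,\dots,2n$ that all request at time 0. NDN sends $n$ packets to the hub, where a plan sends one.

Theorem 1(i) evaluates aggregation given the CS hits, and makes no claim that the replacement policy is good. The benchmark also excludes schemes that delay some requests, change routes or fetch from off-path caches. We have not tried to optimize the constants.

## VI. Conclusion

On a routing tree with constant delays and no losses, collapsed forwarding is close to the cheapest way of providing its own latencies, when packets in flight and extra packets in memory are charged alike. The worst-case factor is $\Theta(\log h)$ with arbitrary CS policies and $\Theta(\log h/\log\log h)$ with static ones. It is constant in the long run for static CSs and Poisson requests. Reductions beyond these factors require more memory, longer waiting or different routes.

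It remains open whether the factor is constant for Poisson requests with LRU stores, and whether comparable bounds hold when link delays are random.
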